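# A Phase Transition for High Dimensional Linear Contextual Bandits with Missing Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Lasso bandits have regret logarithmic in the dimension when contexts are fully observed. We determine how much of this guarantee survives when covariates are missing completely at random and their covariance is unknown. The contexts are independent, centered, well-conditioned Gaussian vectors in $\mathbb R^d$, and the sparsity level is $s_0\ge2$. Entries are observed independently, and the smallest sampling probability is a fixed $\zeta\in(0,1)$. The learner pulls $k\le K/2$ of $K$ arms per round and competes with the oracle that knows the model and sees the same incomplete contexts. Up to logarithmic factors, the minimax regret is

$$\min\Big\{kT,\;k+\sqrt{s_0kT}+\frac{kd}{K}+\Pi\sqrt{\frac{dT}{K}}\Big\},\qquad \Pi=\mathbb E\big(k-\mathrm{Bin}(K,\zeta/2)\big)_+ .$$

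With a bounded number of arms, sparsity gives no minimax benefit, even if only one covariate is ever missing. With many arms, the $\sqrt T$ term switches from the dense rate to the sparse rate at $\zeta=2k/K$. A greedy lasso algorithm attains the bound without knowing $s_0$ or the sampling probabilities.

## 1. Introduction

In a sparse linear contextual bandit, each of $K$ arms comes with a vector of $d$ covariates, of which only $s_0$ affect the reward. For sufficiently diverse contexts, lasso-based policies have regret of order $\sqrt{s_0T}$ up to logarithms [2, 3]. This nearly dimension-free behavior is the reason for using such models in medicine and experimental design.

These applications also have missing values. Jang, Nepper, Chevrette, Handelsman and Hero [1] asked what missingness costs a lasso bandit when the context distribution is unknown. They stated that the regret is multiplied by at most $\zeta^{-2}$, where $\zeta$ is the smallest sampling probability. They also named the selection of several arms at once, in the form of best-$k$ identification, as an open extension.

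Their benchmark is an oracle that sees the missing entries. Against that oracle the stated bound cannot hold (Section 2). The attainable benchmark is the Bayesian oracle of [5], which knows the model but sees only what the learner sees. To our knowledge, it has remained open whether sparsity helps against this oracle.

We answer this question for well-conditioned Gaussian contexts with independently missing entries, allowing $k\le K/2$ pulls per round. For fixed $\zeta\in(0,1)$ and $s_0\ge2$, the minimax regret equals

$$\rho:=\min\Big\{kT,\;k+\sqrt{s_0kT}+\frac{kd}{K}+\Pi\sqrt{\frac{dT}{K}}\Big\},\qquad \Pi:=\mathbb E\big(k-\mathrm{Bin}(K,\zeta/2)\big)_+, \tag{1}$$

up to powers of $\log(dKT)$, uniformly in $d,s_0,k,K,T$. The formula has four consequences.

- **One unreliable covariate can remove the benefit of sparsity.** With two arms the minimax regret is of order $\min\{T,\sqrt{dT}\}$. This holds even if the reward parameter is known and 1-sparse and all other covariates are always observed.
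- **Logarithmically many arms restore the sparse $\sqrt T$ term.** For $k=1$ we have $\Pi=(1-\zeta/2)^K$, so the dense term decays exponentially in $K$.
- **There is a phase transition at $\zeta=2k/K$.** Fix $k/K$ and let $K$ be at least a large multiple of $\log d$. The $\sqrt T$ term is $\sqrt{dkT}$ when $\zeta$ is below this value and $\sqrt{s_0kT}$ when $\zeta$ is above it.
- **An additive cost $kd/K$ remains in both phases.** In particular, the regret is linear, up to a logarithm, until about $d$ contexts have been displayed.

Our upper and lower bounds differ by factors polynomial in $1/\zeta$, $1/(1-\zeta)$ and the eigenvalue bound. We do not determine the optimal powers of these quantities.

### 1.1 Related Work

**Sparse linear contextual bandits:** Lasso bandits with complete contexts are studied in [2, 3, 4]. Ren and Zhou [3] analyze a batched greedy lasso and prove a $\sqrt{s_0T}$ lower bound. Ichikawa et al. [8] treat greedy selection of several arms. We use two familiar ideas: Gaussian contexts keep some variance after greedy selection [9], and a margin makes regret quadratic in the estimation error [10]. Here greedy selection also biases the missingness patterns, and a uniform margin condition is false. The factor $\Pi$ measures its failure.

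**Bandits with incomplete contexts:** For Gaussian features with noise and missing entries, Kim et al. [5] obtain regret $\tilde O(d\sqrt T)$ against the Bayesian oracle when there are many arms. Dasarathy, Gattani and Jain [6] assume low-rank contexts, for which the full-information oracle is attainable. Their missingness term decays like $K^{-1/2}$, and they leave the sharp dependence on $K$ open in their model. Like them, we estimate the covariance from all displayed arms and freeze the imputation within epochs. Yan, Zhang and Guo [7] use pretrained imputation and obtain regret linear in the imputation error. In our model that error enters linearly only through $\Pi$, and otherwise quadratically.

**Regression with missing covariates:** Our covariance estimator is the correction of [11, 12] that is also used in [1]. The lasso with conditional-mean imputation is analyzed in [14]. The minimax rate for *estimating* a sparse parameter is logarithmic in $d$ even with unknown covariance [13, 15]. Our lower bounds show that this does not extend to choosing arms.

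## 2. Problem Setup

**Missing covariates:** In round $t\in[T]$, arm $i\in[K]$ has a context $X_{t,i}\in\mathbb R^d$ and a mask $U_{t,i}\in\{0,1\}^d$. The learner sees $U_{t,i}$ and $Z_{t,i}=X_{t,i}\odot U_{t,i}$ for every arm. It chooses a set $A_t$ of $k$ arms and observes

$$\hat r_{t,i}=X_{t,i}^\top\beta^*+\varepsilon_{t,i},\qquad i\in A_t .$$

The protocol of [1] is the case $k=1$. Throughout, $d\ge3$, $1\le s_0\le d$, $1\le k\le K/2$ and $\kappa\ge2$. Contexts, masks and noises are mutually independent.

**A1 (Contexts):** *The $X_{t,i}$ are i.i.d. $N(0,\Sigma)$. The matrix $\Sigma$ is unknown and has eigenvalues in $[1/\kappa,\kappa]$.*

**A2 (Rewards):** *$\|\beta^*\|_0\le s_0$, $\|\beta^*\|_2\le1$, and the $\varepsilon_{t,i}$ are i.i.d. $N(0,1)$.*

**A3 (Masks):** *The entries $U_{t,ij}\sim\mathrm{Ber}(\zeta_j)$ are independent, and $\zeta:=\min_j\zeta_j\in(0,1)$.*

Put $q=1-\zeta$. Unmarked norms are Euclidean or operator norms. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. The letters $c,C$ denote positive absolute constants that may change from line to line.

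**The benchmark:** Theorem 5.1 of [1] compares the learner with $\max_iX_{t,i}^\top\beta^*$. Take $K=2$, $k=1$, $\beta^*=e_1$, $\zeta_1=\zeta$, and independent covariates uniform on $[-1,1]$. This instance meets the assumptions of [1]. With probability $q^2$ both arms hide their first covariate, and every policy then loses $1/3$ in conditional expectation. That regret is therefore linear in $T$, in expectation and, by Azuma's inequality, with high probability. Obstructions of this kind are also noted in [5, 6].

Following [5], we use the scores

$$m_{t,i}=\mathbb E[X_{t,i}^\top\beta^*\mid Z_{t,i},U_{t,i}].$$

Let $\mathrm{top}(y)$ be the sum of the $k$ largest entries of $y\in\mathbb R^K$. Define

$$R_T=\mathbb E\sum_{t=1}^T\Big(\mathrm{top}(m_t)-\sum_{i\in A_t}m_{t,i}\Big),\qquad R_T^*=\inf_{\text{policies}}\ \sup_{\Sigma,\beta^*}R_T .$$

The supremum is over A1–A2, with $(\zeta_1,\dots,\zeta_d)$ held fixed. On each instance, $R_T$ differs from the expected full-information regret by an amount that does not depend on the policy.

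## 3. Lasso bandit with imputed covariates

### 3.1 Where the ambient dimension enters

For an arm with observed set $O\subseteq[d]$,

$$m=\beta^{*\top}\bar X,\qquad \bar X=\Sigma_{\cdot O}\Sigma_{OO}^{-1}X_O,$$

with $\bar X=0$ if $O$ is empty. Although $\beta^*$ is sparse, this score may depend on every observed covariate.

The following informal picture explains (1). Let $\beta^*=e_1$, and let the other covariates be very weakly correlated with the first. About $K\zeta/2$ arms show a positive first covariate, and about as many show a negative one. The remaining arms hide it and have scores near zero. Ranking these arms requires learning a dense row of $\Sigma$. Their ranking matters to first order only when there are too few positive arms to fill the $k$ places. The expected shortfall is $\Pi$.

### 3.2 Estimation with an adjusted covariance matrix

Given $N$ masked contexts, let $\hat\zeta_j$ be the fraction in which covariate $j$ is observed. Set

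$$\hat\Gamma=\Big(\frac1N\sum ZZ^\top\Big)\oslash\hat M,\qquad \hat M_{jj}=\hat\zeta_j,\quad \hat M_{jl}=\hat\zeta_j\hat\zeta_l\ \ (j\ne l), \tag{2}$$

where $\oslash$ is entrywise division and $0/0=0$. Let $\hat\Sigma$ be $\hat\Gamma$ with its eigenvalues clipped to $[1/\kappa,\kappa]$. We impute an arm by

$$\hat X=\hat\Sigma_{\cdot O}\hat\Sigma_{OO}^{-1}X_O. \tag{3}$$

Given $n$ imputed contexts and their rewards, we solve the convex program

$$\hat\beta\in\arg\min_{\|\beta\|\le1}\ \frac1{2n}\sum_{l=1}^n(\hat r_l-\hat X_l^\top\beta)^2+\lambda\|\beta\|_1,\qquad \lambda=\frac{50\kappa^3\log(dKT)}{\sqrt n}. \tag{4}$$

## 4. Algorithm

**Algorithm 1 (Imputed greedy lasso).** Input: $\kappa,T$. Set $\hat\Sigma_0=I$ and $\hat\beta_0=0$. For epochs $h=0,1,2,\dots$, until round $T$:

1. In each round $t\in[2^h,2^{h+1})$, impute all arms by (3) using $\hat\Sigma_h$. Pull the $k$ arms with the largest $\hat m_{t,i}=\hat X_{t,i}^\top\hat\beta_h$. Break ties by independent labels $\xi_{t,i}\sim\mathrm{Unif}[0,1]$.
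2. Compute $\hat\Sigma_{h+1}$ from the $K2^h$ contexts displayed in the epoch.
3. Compute $\hat\beta_{h+1}$ by (4) from the $k2^h$ pulled arms, keeping the imputations of step 1.

The algorithm has no forced exploration. It uses neither $s_0$ nor the sampling probabilities.

## 5. Regret analysis with unknown covariance

**Theorem 5.1 (Upper bound).** *Under A1–A3, Algorithm 1 satisfies*

$$R_T\le\big(\kappa\log(dKT)/\zeta\big)^C\rho .$$

**Theorem 5.2 (Lower bound).** *Under A1–A3, for every vector of sampling probabilities with minimum $\zeta$:*

*(a) $R_T^*\ge c\zeta^2\big(k+\min\{kT,\sqrt{s_0kT}\}\big)/\sqrt{\log 2K}$.*

*(b) $R_T^*\ge c\zeta^2q^4\,\Pi\min\{T,\sqrt{dT/K}\}$.*

*(c) If $s_0\ge2$, then $R_T^*\ge c\zeta^5q\,k\min\{T,d/K\}/\log 2K$.*

*Parts (b) and (c) hold even if the learner is given $\beta^*$. In particular, $R_T^*\ge c\zeta^5q^4\rho/\log 2K$ when $s_0\ge2$.*

In the next statement, $\tilde\Theta$ hides powers of $\log(dKT)$ and constants depending on $\kappa,\zeta,\alpha$.

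**Corollary 5.3 (Phase transition).** *Assume A1–A3 and $s_0\ge2$. If $k=1$, then*

$$R_T^*=\tilde\Theta\Big(\min\Big\{T,\ \sqrt{s_0T}+\frac dK+(1-\zeta/2)^K\sqrt{\frac{dT}K}\Big\}\Big).$$

*If $k=\alpha K$ for a fixed $\alpha\in(0,1/2]$, and the number of pulls $n=kT$ is at least $d$, then*

$$R_T^*=\begin{cases}\tilde\Theta\big(k+\sqrt{dn}\big),&\zeta<2\alpha,\\[2pt] \tilde\Theta\big(k+d+\sqrt{(s_0+d/K)\,n}\big),&\zeta=2\alpha,\\[2pt] \tilde\Theta\big(k+d+\sqrt{s_0n}\big),&\zeta>2\alpha\ \text{ and }\ K\ge(\zeta/2-\alpha)^{-2}\log d.\end{cases}$$

*Proof.* For $k=1$, $\Pi=(1-\zeta/2)^K$. Now let $k=\alpha K$. If $\zeta<2\alpha$, then $(\alpha-\zeta/2)K\le\Pi\le k$ by Jensen's inequality. If $\zeta=2\alpha$, then $\Pi$ is half the mean absolute deviation of $\mathrm{Bin}(K,\alpha)$, which has order $\sqrt K$. In the last case, Hoeffding's inequality gives $\Pi\le ke^{-2K(\zeta/2-\alpha)^2}\le k/d^2$. Substitute these values into (1). ∎

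### 5.1 Proof of the upper bound

Put

$$B=dKT,\qquad L=\log B,\qquad \ell=4\sqrt L,\qquad \Lambda=\kappa L/\zeta,\qquad b=\|\beta^*\|.$$

Then $\bar\Phi(\ell)\le B^{-8}$. We write $x\lesssim y$ for $x\le\Lambda^Cy$. "With high probability" means with probability at least $1-CB^{-4}$. We may assume $b>0$, since otherwise the regret is zero.

We use two standard facts. The first is the Gaussian hazard bound

$$\phi(x)\le(1+x)\bar\Phi(x),\qquad x\ge0. \tag{5}$$

For the second, let $V_1,\dots,V_n\in\mathbb R^r$ be independent, with $\|u^\top V_l\|_{\psi_2}\le A$ for all unit $u$. With probability at least $1-2e^{-x}$,

$$\Big\|\frac1n\sum_l\big(V_lV_l^\top-\mathbb EV_lV_l^\top\big)\Big\|\le CA^2\Big(\sqrt{\frac{r+x}n}+\frac{r+x}n\Big). \tag{6}$$

This is Bernstein's inequality for $(u^\top V_l)^2$ with a union bound over a $1/4$-net [16, Sections 2.8 and 4.4].

The first two lemmas concern one round. They show that the example of Section 3.1 is essentially the worst case. Let $A^*$ index the $k$ largest scores, and let

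$$Q(x)=\big(k-\#\{i:m_i>x\}\big)_+ .$$

This is the number of arms in $A^*$ with score at most $x$.

**Lemma 5.4.** *Let $\sigma_0=\zeta b\kappa^{-3/2}$. For all $x\ge0$, $\mathbb EQ(x)\le\Pi+kx/\sigma_0$.*

*Proof.* Let $\gamma=\Sigma\beta^*$ and $W=\|\gamma_O\|^2/\|\gamma\|^2$. Then $W\in[0,1]$ and $\mathbb EW\ge\zeta$. Given $O$, the score is centered normal with variance

$$\sigma(O)^2=\gamma_O^\top\Sigma_{OO}^{-1}\gamma_O\ge Wb^2/\kappa^3 .$$

We have $\bar\Phi(y)\ge(1-y)/2$ for $y\ge0$. Hence, when $W>0$,

$$\mathbb P(m>x\mid O)\ge W\,\bar\Phi\Big(\frac{x\kappa^{3/2}}{b\sqrt W}\Big)\ge\frac12\Big(W-\frac{x\kappa^{3/2}}b\Big).$$

The final bound also holds when $W=0$. Thus $\mathbb P(m>x)\ge(\zeta/2)(1-x/\sigma_0)$.

The function $F(p)=\mathbb E\min\{k,\mathrm{Bin}(K,p)\}$ vanishes at zero. It is increasing and concave, because $F'(p)=K\,\mathbb P(\mathrm{Bin}(K-1,p)<k)$. For $x\le\sigma_0$ it follows that

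$$\mathbb EQ(x)=k-F(\mathbb P(m>x))\le k-(1-x/\sigma_0)F(\zeta/2)\le\Pi+kx/\sigma_0 .$$

For $x>\sigma_0$, use $Q(x)\le k$. ∎

**Lemma 5.5 (Stability of selection).** *Let $\eta\ge1/B$. Let $\hat m$ be any random vector, and let $A$ index its $k$ largest entries. Then*

$$\mathbb E\Big[\Big(\mathrm{top}(m)-\sum_{i\in A}m_i\Big)\mathbf 1\{\|\hat m-m\|_\infty\le\eta\}\Big]\lesssim\Pi\eta+\frac{k\eta^2}b .$$

*Proof.* Let $\tau_i$ be the $k$-th largest score among the arms other than $i$. It is independent of arm $i$. For $i\in A^*$, it equals the largest score outside $A^*$.

Match $A^*\setminus A$ with $A\setminus A^*$. When $\|\hat m-m\|_\infty\le\eta$, each matched pair $(i,i')$ satisfies $m_i-\tau_i\le m_i-m_{i'}\le2\eta$. The loss is then at most $2\eta N_\eta$, where

$$N_\eta:=\#\{i\in A^*:m_i\le\tau_i+2\eta\}\le Q(4\eta)+\sum_i\mathbf 1\{2\eta<\tau_i\le m_i\le\tau_i+2\eta\}.$$

To bound the $i$-th indicator, condition on $\tau_i=\tau>2\eta$ and on $\sigma(O_i)=\sigma$. If $\tau>\ell\sigma$, its conditional mean is at most $B^{-8}$. Otherwise, (5) and $\bar\Phi(2\ell)\le\bar\Phi(\ell)/2$ bound that mean by

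$$\frac{2\eta}\sigma\phi(\tau/\sigma)\le\frac{4\ell\eta}\sigma\bar\Phi(\tau/\sigma)\le\frac{8\ell\eta}\sigma\,\mathbb P(\tau<m_i\le2\ell\sigma\mid\tau,\sigma)\le16\ell^2\eta\;\mathbb E\Big[\frac{\mathbf 1\{m_i>\tau\}}{m_i}\Bigm|\tau,\sigma\Big].$$

Since $m_i>\tau_i$ implies $i\in A^*$,

$$\mathbb EN_\eta\le\mathbb EQ(4\eta)+KB^{-8}+16\ell^2\eta\;\mathbb E\sum_{i\in A^*}\frac{\mathbf 1\{m_i>2\eta\}}{m_i}.$$

In the last sum, scores above $\sigma_0$ contribute at most $k/\sigma_0$. By Lemma 5.4, scores in $(x,2x]$ contribute at most $\mathbb EQ(2x)/x\le\Pi/x+2k/\sigma_0$ in expectation. Sum this over $x=2\eta,4\eta,\dots$ below $\sigma_0$. There are at most $CL$ such values, because $\sigma_0\le1$ and $\eta\ge1/B$. The last expectation is therefore at most $\Pi/\eta+CLk/\sigma_0$.

Finally, apply Lemma 5.4 to $\mathbb EQ(4\eta)$ and note that $KB^{-8}\le\eta$. This gives $\mathbb EN_\eta\lesssim\Pi+k\eta/b$. ∎

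We next control the two estimators.

**Lemma 5.6.** *If $N\ge\Lambda^Cd$, then $\|\hat\Sigma-\Sigma\|\lesssim\sqrt{d/N}$ with high probability.*

*Proof.* Let $S=N^{-1}\sum ZZ^\top$, $D=\mathrm{diag}(\zeta_j)$ and $\hat D=\mathrm{diag}(\hat\zeta_j)$. For unit $u$ and given the mask, $u^\top Z$ is centered normal with variance at most $\kappa$. So (6) gives $\|S-\mathbb ES\|\lesssim\sqrt{d/N}$. Hoeffding's inequality gives $\|\hat D-D\|\le C\sqrt{L/N}\le\zeta/2$. Now

$$\hat\Gamma=\hat D^{-1}S\hat D^{-1}+(\hat D^{-1}-\hat D^{-2})\,\mathrm{diag}(S),$$

and the same expression evaluated at $(\mathbb ES,D)$ equals $\Sigma$. All factors have norm $\lesssim1$, so $\|\hat\Gamma-\Sigma\|\lesssim\sqrt{d/N}$. By Weyl's inequality, clipping moves $\hat\Gamma$ by at most $\|\hat\Gamma-\Sigma\|$. ∎

For the next two lemmas, fix any $\hat\beta$ and a matrix $\hat\Sigma$ with spectrum in $[1/\kappa,\kappa]$ such that

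$$\epsilon:=\|\hat\Sigma-\Sigma\|\le\frac1{10\kappa\ell^2}. \tag{7}$$

The imputation matrix in (3) has norm at most $\kappa^2$. It differs from $\Sigma_{\cdot O}\Sigma_{OO}^{-1}$ by at most $2\kappa^3\epsilon$. For a fresh arm and given $O$, the variables $v^\top\hat X$ and $m-\beta^{*\top}\hat X$ are therefore centered normal, with

$$\mathrm{sd}(v^\top\hat X)\le\kappa^{5/2}\|v\|,\qquad \mathrm{sd}(m-\beta^{*\top}\hat X)\le2\kappa^{7/2}\epsilon b. \tag{8}$$

Order the keys $(\hat m,\xi)$ lexicographically. The next lemma takes the place of the balanced covariance assumption of [1, 2]. Its constant does not depend on $K$.

**Lemma 5.7 (Diversity after selection).** *Assume (7). Let $\mathcal E$ be the event that the key of a fresh arm exceeds a fixed pair $(\tau,y)$. If $\mathbb P(\mathcal E)\ge B^{-6}$, then*

$$\mathbb E[\hat X\hat X^\top\mid\mathcal E]\succeq\mu I,\qquad\mu=\frac{\zeta}{8\kappa^5}.$$

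*Proof.* We first show that selection cannot make a covariate much rarer. Put $\hat\gamma=\hat\Sigma\hat\beta$ and $\theta=\hat\Sigma_{OO}^{-1}\hat\gamma_O$, so that $\hat m=\theta^\top X_O$. The quantity

$$\theta^\top\hat\Sigma_{OO}\theta=\max_{\mathrm{supp}(x)\subseteq O}\big(2\hat\gamma^\top x-x^\top\hat\Sigma x\big)$$

is nondecreasing in $O$. The true variance $\tilde\sigma(O)^2=\theta^\top\Sigma_{OO}\theta$ is within a factor $1\pm\kappa\epsilon$ of it. So $\tilde\sigma(O')\ge(1-\kappa\epsilon)\tilde\sigma(O)$ whenever $O\subseteq O'$. We claim that for such sets

$$\mathbb P(\mathcal E\mid O)\le2\,\mathbb P(\mathcal E\mid O')+B^{-8}. \tag{9}$$

If $\tilde\sigma(O')=0$, both scores vanish and the two probabilities agree. Otherwise there are three cases.

- If $\tau\le0$, then $\mathbb P(\mathcal E\mid O')\ge1/2$.
- If $\tau>\ell\tilde\sigma(O)$, then $\mathbb P(\mathcal E\mid O)\le B^{-8}$.
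- If $x=\tau/\tilde\sigma(O)\in(0,\ell]$, then integrating the hazard bound (5) and using (7) gives
$$\mathbb P(\mathcal E\mid O')\ge\bar\Phi\Big(\frac x{1-\kappa\epsilon}\Big)\ge e^{-6\kappa\epsilon\ell^2}\bar\Phi(x)\ge\frac12\mathbb P(\mathcal E\mid O).$$

This proves (9). By A3, the law of $O\cup\{j\}$ is the law of $O$ given $j\in O$. Averaging (9) with $O'=O\cup\{j\}$ gives $\mathbb P(\mathcal E\mid j\in O)\ge\mathbb P(\mathcal E)/4$. Hence

$$\mathbb P(j\in O\mid\mathcal E)\ge\zeta/4\qquad\text{for every }j. \tag{10}$$

Given $O$, the event $\mathcal E$ is either independent of $X_O$ or almost surely a half-space in $X_O$. A standard normal $g$ satisfies $\mathbb E[g^2\mathbf 1\{g>x\}]\ge\bar\Phi(x)/2$ for all $x$. Indeed, the left side is $\bar\Phi(x)+x\phi(x)$, which settles $x\ge0$, and it is at least $1/2$ for $x<0$. Whitening $X_O$ therefore gives

$$\mathbb E[X_OX_O^\top\mathbf 1_{\mathcal E}\mid O]\succeq\tfrac12\,\mathbb P(\mathcal E\mid O)\,\Sigma_{OO}.$$

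For $u=\hat\Sigma v$ we have $v^\top\hat X=u_O^\top\hat\Sigma_{OO}^{-1}X_O$. By (10),

$$\mathbb E[(v^\top\hat X)^2\mid\mathcal E]\ge\frac1{2\kappa^3}\sum_ju_j^2\,\mathbb P(j\in O\mid\mathcal E)\ge\mu\|v\|^2.\qquad∎$$

**Lemma 5.8.** *Suppose an epoch is played with $(\hat\Sigma,\hat\beta)$ satisfying (7) and contains $n\ge\Lambda^Cs_0$ pulls. With high probability, the resulting solution $\hat\beta^+$ of (4) satisfies*

$$\|\hat\beta^+-\beta^*\|\lesssim\sqrt{s_0/n}+\epsilon b .$$

*Proof.* **Design.** In every round of the epoch, condition on the set of pulled indices and on the $(k+1)$-th largest key. The keys are i.i.d. and almost surely distinct. So the pulled arms are conditionally independent, and each has the law of a fresh arm conditioned to exceed the threshold key of its round.

The exceedance probability of an arm's own key is uniform on $[0,1]$. Except with probability $KTB^{-6}$, all the thresholds therefore have exceedance probability at least $B^{-6}$. On this event Lemma 5.7 applies to every pulled arm. Conditioning multiplies tail probabilities by at most $B^6$. By (8), every unit projection of a pulled $\hat X_l$ then has conditional $\psi_2$ norm at most $C\kappa^{5/2}\sqrt L$.

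Let $r=\lfloor n/\Lambda^{C_1}\rfloor\ge1$, with $C_1$ a large absolute constant. Apply (6), with $x=(2r+4)L$, to every set of $\min\{2r,d\}$ coordinates. With high probability, all the corresponding submatrices of $\hat G=n^{-1}\sum_l\hat X_l\hat X_l^\top$ are within $\mu/4$ of their conditional means.

Split any $v$ into blocks of $r$ coordinates in decreasing order of magnitude. The norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt r$. Hence

$$v^\top\hat Gv\ge\mu\|v\|^2-\frac\mu4\Big(\|v\|+\frac{\|v\|_1}{\sqrt r}\Big)^2,$$

which implies

$$\|v\|^2\lesssim v^\top\hat Gv+\|v\|_1^2/n\qquad\text{for all }v. \tag{11}$$

**Noise.** Remove the conditioning. Write $\hat r_l=\hat X_l^\top\beta^*+e_l+\nu_l$, where $e_l=m_l-\hat X_l^\top\beta^*$ and $\nu_l=\hat r_l-m_l$. By (8) and a union bound over all displayed arms, with high probability

$$|e_l|\le\bar e:=2\ell\kappa^{7/2}\epsilon b,\qquad\|\hat X_l\|_\infty\le\ell\kappa^{5/2}\qquad\text{for all }l.$$

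The pulled sets are determined by the masks, observed entries and labels of the epoch. Given these, the $\nu_l$ are independent centered normals with variance at most $2\kappa$. With high probability, therefore,

$$\Big\|\frac1n\sum_l\nu_l\hat X_l\Big\|_\infty\le\ell^2\kappa^3\sqrt{2/n}\le\lambda/2 .$$

**Error.** Let $v=\hat\beta^+-\beta^*$. Comparing the objective (4) at $\hat\beta^+$ and at $\beta^*$ gives

$$\tfrac12v^\top\hat Gv\le\bar e\sqrt{v^\top\hat Gv}+\tfrac\lambda2\|v\|_1+\lambda\big(2\sqrt{s_0}\|v\|-\|v\|_1\big).$$

Thus

$$\tfrac14v^\top\hat Gv+\tfrac\lambda2\|v\|_1\le\Delta:=\bar e^2+2\lambda\sqrt{s_0}\|v\|.$$

We have $\Delta\lesssim1$, because $\|v\|\le2$, $s_0\le n$ and $\epsilon b\le1$. Since $n\lambda^2\ge4$, it follows that $\|v\|_1^2/n\le\Delta^2\lesssim\Delta$. Now (11) gives $\|v\|^2\lesssim\epsilon^2b^2+\sqrt{s_0/n}\,\|v\|$, which proves the lemma. ∎

*Proof of Theorem 5.1.* The loss in one round is at most $2k\max_i|m_i|$, and $\mathbb E\max_im_i^2\lesssim b^2$. So every round has expected loss $\lesssim kb$, and $R_T\lesssim kT$. By Cauchy–Schwarz, an event of probability $CB^{-4}$ contributes $\lesssim kB^{-2}$ to a round. Such contributions sum to $\lesssim k$.

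Let $t_0=\Lambda^{C_0}(1+s_0/k+d/K)$, with $C_0$ a large absolute constant. The rounds $t\le8t_0$ cost

$$\lesssim k\min\{T,t_0\}\lesssim k+\min\{kT,s_0\}+kd/K\le k+\sqrt{s_0kT}+kd/K .$$

Now let $t>8t_0$ lie in epoch $h$. Put $u_t=\sqrt{s_0/(kt)}$ and $\epsilon_t=\sqrt{d/(Kt)}$. Epochs $h-2$ and $h-1$ have length at least $t/8>t_0$. By Lemma 5.6, with high probability both $\hat\Sigma_{h-1}$ and $\hat\Sigma_h$ have error $\lesssim\epsilon_t$. For large $C_0$ they satisfy (7).

Apply Lemma 5.8 conditionally on the history before epoch $h-1$. It gives $\|\hat\beta_h-\beta^*\|\lesssim u_t+\epsilon_tb$. The arms of round $t$ are independent of these estimates. By (8), with high probability

$$\|\hat m_t-m_t\|_\infty\le\eta_t:=\Lambda^C(u_t+\epsilon_tb),$$

and $\eta_t\ge1/B$.

If $b\le u_t$, the expected loss is $\lesssim kb\le ku_t$. If $b>u_t$, then Lemma 5.5, together with $\Pi\le k$ and $b\le1$, bounds it by

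$$\lesssim\Pi(u_t+\epsilon_tb)+\frac{k(u_t^2+\epsilon_t^2b^2)}b\lesssim ku_t+\Pi\epsilon_t+k\epsilon_t^2 .$$

The sum over $t\le T$ is $\lesssim\sqrt{s_0kT}+\Pi\sqrt{dT/K}+kd/K$. ∎

If $\Sigma$ is supplied to the algorithm, the same proof applies with $\epsilon_t=0$ and without the term $d/K$ in $t_0$. It gives $R_T\lesssim k+\sqrt{s_0kT}$. Both terms of (1) that contain $d$ are thus the price of not knowing the covariance.

### 5.2 Proof of the lower bound

All three parts draw a vector $w$ uniformly from $\{\pm\delta/\sqrt{|J|}\}^J$, for some $J\subseteq[d]$, and bound the regret averaged over $w$. Note that $\|w\|=\delta$. We fix a round and drop its index.

For $y\in\mathbb R^K$ and i.i.d. standard normal $g_i$, consider the map

$$(\sigma_1,\dots,\sigma_K)\mapsto\mathbb E\,\mathrm{top}\big((y_i+\sigma_ig_i)_i\big).$$

It is convex, and it is even in each coordinate. It is therefore nondecreasing in each $|\sigma_i|$. For $H\subseteq[K]$, define

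$$\Psi(\sigma)=\mathbb E_g\,\mathrm{top}\big((y_i+\sigma g_i\mathbf 1\{i\in H\})_i\big)-\mathrm{top}(y).$$

This function is convex and nonnegative, with $\Psi(0)=0$.

**Lemma 5.9.** *Let $\mathcal Y\subseteq\mathcal G$ be $\sigma$-fields, with $\mathcal Y$ independent of $w$. Let $y$ and $H$ be $\mathcal Y$-measurable, and let $b_1>0$. Suppose that:*

1. *$m_i=y_i+b_1\mathbf 1\{i\in H\}\,w^\top Z_{i,J}$ for all $i$.*
2. *Given $(\mathcal G,w)$, the vectors $X_{i,J}$ and $U_{i,J}$, $i\in H$, are mutually independent, the former standard normal and the latter as in A3.*
3. *The action is determined by $\mathcal G$ and $(Z_{i,J},U_{i,J})_{i\in H}$.*
4. *On an event $\mathcal E\in\mathcal Y$, the mutual information between $w$ and $\mathcal G$, under the conditional law given $\mathcal Y$, is at most $\zeta^2|J|/16$.*

*Then the expected loss in the round is at least $\frac14\mathbb E[\mathbf 1_{\mathcal E}\Psi(b_1\zeta\delta)]$.*

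*Proof.* Let $\bar w=\mathbb E[w\mid\mathcal G]$, and condition on $\mathcal G$. Given $w$ and the masks, the variables $w^\top Z_{i,J}$, $i\in H$, are independent centered normals with standard deviations $\|w\odot U_{i,J}\|$. These satisfy

$$\mathbb E\|w\odot U_{i,J}\|\ge\mathbb E\|w\odot U_{i,J}\|^2/\delta\ge\zeta\delta .$$

By Jensen's inequality, the oracle earns at least $\mathrm{top}(y)+\Psi(b_1\zeta\delta)$.

By condition 2, the extra data in condition 3 do not change the posterior of $w$. So the learner earns at most the expected top sum of the scores with $\bar w$ in place of $w$. This is at most $\mathrm{top}(y)+\Psi(b_1\|\bar w\|)$. The conditional loss is always nonnegative. By convexity, it is at least $\Psi(b_1\zeta\delta)/2$ when $\|\bar w\|\le\zeta\delta/2$.

Now work conditionally on $\mathcal Y$, on the event $\mathcal E$. Pinsker's inequality and the independence of the $w_j$ give

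$$\mathbb E\|\bar w\|^2\le\frac{2\delta^2}{|J|}\sum_{j\in J}I(w_j;\mathcal G)\le\frac{2\delta^2}{|J|}I(w;\mathcal G)\le\frac{\zeta^2\delta^2}8 .$$

By Markov's inequality, $\|\bar w\|\le\zeta\delta/2$ with conditional probability at least $1/2$. ∎

To check condition 4, we bound the mutual information by the average Kullback–Leibler divergence from the model $w=0$.

**Proof of (a).** Take $\Sigma=I$, $J=[s_0]$ and $\beta^*=w$. Apply Lemma 5.9 with $y=0$, $H=[K]$, $b_1=1$ and $\mathcal Y$ trivial. Let $\mathcal G$ contain the learner's random seed, all past contexts, masks, actions and rewards, and the current data outside $J$. In round $t$, the chain rule gives

$$I(w;\mathcal G)\le\tfrac12k(t-1)\,\mathbb E\max_i(w^\top X_{i,J})^2\le Ck(t-1)\delta^2\log 2K .$$

Choosing the larger member of each of $k$ disjoint pairs shows that $\Psi(\sigma)\ge\sigma k/\sqrt\pi$.

With $\delta=\min\{1,c\zeta\sqrt{s_0/(kT\log 2K)}\}$, condition 4 holds in all rounds, so $R_T^*\ge c\zeta\delta kT$. With $\delta=1$ it holds in round 1, so $R_T^*\ge c\zeta k$. The two bounds give (a). ∎

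**The covariance family for (b) and (c).** Relabel the covariates so that $\zeta_1=\zeta$, and put

$$J=\{3,\dots,d\},\qquad\delta=\frac\zeta{12}\min\Big\{1,\sqrt{\frac d{KT}}\Big\}.$$

For each arm, let $X_{i2},\dots,X_{id}$ and $g_i'$ be i.i.d. standard normal, and set

$$X_{i1}=w^\top X_{i,J}+\sqrt{1-\delta^2}\,g_i'.$$

Then $\Sigma=I+e_1w^\top+we_1^\top$ has eigenvalues in $[1-\delta,1+\delta]$, so A1 holds. Let $\beta^*=b_1e_1+b_2e_2$ be known to the learner. Condition 1 holds with

$$H=\{i:U_{i1}=0\},\qquad y_i=b_1Z_{i1}+b_2Z_{i2}.$$

Let $\mathcal Y$ contain the first two coordinates of all current $Z_i$ and $U_i$. Their law does not depend on $w$. Let $\mathcal G$ contain $\mathcal Y$, the random seed, all past contexts, masks and noises, and $(X_{i,J},U_{i,J})$ for $i\notin H$. Conditions 2 and 3 then hold.

Each past context contributes divergence $-\frac12\log(1-\delta^2)\le\delta^2$. For $i\notin H$, the conditional law of $X_{i,J}$ is $N(wZ_{i1},I-ww^\top)$, which contributes at most $\delta^2(1+Z_{i1}^2)/2$. On the event

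$$\mathcal E=\Big\{\sum_iZ_{i1}^2\le4K\Big\},$$

the total is at most $3KT\delta^2\le\zeta^2d/48\le\zeta^2|J|/16$. Lemma 5.9 applies in every round and gives

$$R_T^*\ge\frac T4\,\mathbb E[\mathbf 1_{\mathcal E}\Psi(b_1\zeta\delta)]. \tag{12}$$

**Proof of (b).** Take $\beta^*=e_1$. Let $N_+$ count the positive $y_i$, so that $N_+\sim\mathrm{Bin}(K,\zeta/2)$. Put

$$N_0=|H|,\qquad r=k-N_+,\qquad G=\big(\min\{r,N_0-r\}\big)_+ .$$

If $G>0$, then $\mathrm{top}(y)$ is attained by the positive arms together with any $r$ arms of $H$. Choose the arm with the larger $g_i$ from each of $G$ disjoint pairs in $H$, and add $r-G$ further fixed arms of $H$. This shows that $\Psi(\sigma)\ge\sigma G/\sqrt\pi$.

Given the masks and signs of the first covariates, $\mathcal E$ has probability at least $3/4$ by Markov's inequality. So (12) gives $R_T^*\ge cT\zeta\delta\,\mathbb EG$. It remains to prove

$$\mathbb EG\ge cq^4\Pi. \tag{13}$$

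Let $f(j)=\mathbb P(r=j)$, so that $\Pi=\sum_{j\ge1}jf(j)$. Since $k\le K/2$, for $1\le j\le k$,

$$\frac{f(j+1)}{f(j)}=\frac{k-j}{K-k+j+1}\cdot\frac{1+q}{1-q}\le\frac{1-2j/K}{1+2j/K}\cdot\frac{1+q}{1-q}. \tag{14}$$

Given $r=j$, we have $N_0\sim\mathrm{Bin}\big(K-k+j,\frac{2q}{1+q}\big)$. Its mean $M_j$ is at least $q(K+2j)/(1+q)$.

*Case $qK\ge64$.* Let $j_0=\lceil9qK/16\rceil\le5qK/8$. For $j\ge j_0$, (14) gives $f(j+1)\le(1-q/8)f(j)$. Hence

$$\sum_{j\ge j_0}jf(j)\le j_0f(j_0)\sum_{l\ge0}(1+l)(1-q/8)^l=64q^{-2}j_0f(j_0),$$

and so $\Pi\le64q^{-2}\sum_{1\le j\le j_0}jf(j)$. For $1\le j\le\min\{j_0,k\}$ we have $M_j\ge\max\{8j/5,32\}$. By Chebyshev's inequality, $N_0\ge3M_j/4\ge6j/5$ with conditional probability at least $1/2$. On that event $G\ge j/5$. Thus $\mathbb EG\ge q^2\Pi/640$.

*Case $qK<64$ and $q<1/2$.* The ratio in (14) is at most $e^{4q}$, so $f(j)\le Cf(1)$ for $1\le j\le k$. Therefore $\Pi\le Ck^2f(1)\le Cq^{-2}f(1)$. Given $r=1$, we have $N_0\ge2$ with probability at least $q^2$. Thus $\mathbb EG\ge q^2f(1)\ge cq^4\Pi$.

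*Case $qK<64$ and $q\ge1/2$.* Here $K<128$. When $H=[K]$ we have $G=k$, so $\mathbb EG\ge q^Kk\ge c\Pi$.

This proves (13), and hence (b). ∎

**Proof of (c).** Define $z$ by $\bar\Phi(z)=k/(8K)$, so that $1\le z^2\le2\log 8K$. Take $b_2=1/2$ and $b_1=1/(2z)$, and put $\sigma=b_1\zeta\delta$. The small value of $b_1$ keeps the arms of $H$ competitive even when $K/k$ is large.

In the definition of $\Psi(\sigma)$, add the perturbations one arm at a time. At step $i\in H$, the top sum changes by

$$\max\{y_i+\sigma g_i,\tau_i\}-\max\{y_i,\tau_i\},$$

where $\tau_i$ is the $k$-th largest of the other entries at that step. This change has nonnegative mean over $g_i$. We may therefore keep only the event $\{U_{i1}=0,\,U_{i2}=1\}$, which has probability at least $q\zeta$.

On this event, $y_i\sim N(0,b_2^2)$ independently of the other arms. Also $\mathcal E$ coincides with $\mathcal E_i=\{\sum_{l\ne i}Z_{l1}^2\le4K\}$, which depends only on the other arms. For standard normal $g$ we have $\frac{d}{du}\mathbb E\max\{ug,\tau\}=\phi(\tau/u)$. So the mean change given the other arms is

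$$\int_{b_2}^{\sqrt{b_2^2+\sigma^2}}\phi(\tau_i/u)\,du\ge\frac{\sigma^2}2\phi(\tau_i/b_2).$$

Given the masks, every other entry is centered normal with variance at most $\bar\sigma^2=b_1^2+b_2^2$. The event $\tau_i>\bar\sigma z$ requires $k$ entries above $\bar\sigma z$. The event $\tau_i<-\bar\sigma z$ requires $K-k\ge k$ entries below $-\bar\sigma z$. By Markov's inequality each has probability at most $1/8$, and $\mathbb P(\mathcal E_i^c)\le1/4$.

With probability at least $1/2$, therefore, $\mathcal E_i$ holds and $\tau_i^2/b_2^2\le z^2+1$. In that case

$$\phi(\tau_i/b_2)\ge e^{-1/2}\phi(z)\ge e^{-1/2}\bar\Phi(z)=e^{-1/2}\frac k{8K}.$$

Summing over the $K$ steps gives $\mathbb E[\mathbf 1_{\mathcal E}\Psi(\sigma)]\ge cq\zeta k\sigma^2$. Substituting into (12) proves (c).

For the last assertion of Theorem 5.2, note that

$$\rho\le k+\min\{kT,\sqrt{s_0kT}\}+k\min\{T,d/K\}+\Pi\min\{T,\sqrt{dT/K}\},$$

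and average (a), (b) and (c). ∎

## 6. Conclusion

For well-conditioned Gaussian contexts with independently missing entries and a fixed smallest sampling probability, we have determined the minimax regret of the sparse linear bandit up to logarithmic factors. Missingness forces the learner to solve a dense imputation problem alongside the sparse regression. That problem adds a term $kd/K$ to the regret. It enters the $\sqrt T$ term only through $\Pi$, the expected number of places that cannot be filled by arms showing a favorable covariate. The minimax value of sparsity therefore depends on how the selected fraction $k/K$ compares with $\zeta/2$.

We have not found the optimal polynomial factors as $\zeta\to0$ or $\zeta\to1$. We also do not know whether the transition persists for ill-conditioned covariances or for covariates missing not at random.

## References

[1] B. Jang, J. Nepper, M. Chevrette, J. Handelsman and A. O. Hero III. High dimensional stochastic linear contextual bandit with missing covariates. arXiv:2207.11165, 2022.

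[2] M. Oh, G. Iyengar and A. Zeevi. Sparsity-agnostic lasso bandit. *ICML*, 2021.

[3] Z. Ren and Z. Zhou. Dynamic batch learning in high-dimensional sparse linear contextual bandits. *Management Science*, 2024.

[4] H. Bastani and M. Bayati. Online decision making with high-dimensional covariates. *Operations Research*, 2020.

[5] J. Kim, S.-Y. Yun, M. Jeong, J. H. Nam, J. Shin and R. Combes. Contextual linear bandits under noisy features: towards Bayesian oracles. *AISTATS*, 2023. arXiv:1703.01347.

[6] G. Dasarathy, V. Gattani and L. Jain. Stochastic linear bandits with partially observed actions. arXiv:2607.08971, 2026.

[7] H. Yan, H. Zhang and Y. Guo. Learning with incomplete context: linear contextual bandits with pretrained imputation. *AISTATS*, 2026. arXiv:2510.09908.

[8] K. Ichikawa, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura and K. Kawarabayashi. New classes of the greedy-applicable arm feature distributions in the sparse linear bandit problem. arXiv:2312.12400, 2023.

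[9] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

[10] A. Goldenshluger and A. Zeevi. A linear response bandit problem. *Stochastic Systems*, 2013.

[11] P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics*, 2012.

[12] K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 2014.

[13] Y. Wang, J. Wang, S. Balakrishnan and A. Singh. Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. *Journal of Multivariate Analysis*, 2019.

[14] K. A. Chandrasekher, A. El Alaoui and A. Montanari. Imputation for high-dimensional linear regression. arXiv:2001.09180, 2020.

[15] B. M. Risebrow and T. B. Berrett. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.

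[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
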